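# Minimax Stratified Attention: The Optimal Sparse-to-Dense Gap for Every Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified Sparse Attention (SSA) keeps a set of heavy tokens and draws $m$ further tokens from a proxy distribution. Its known error bound is $O(A_{\mathcal R}\rho\sqrt{\log(1/\delta)/m})\,\|\mathbf V\|_2$, where $A_{\mathcal R}$ is the residual attention mass and $\rho$ measures proxy mismatch. We replace this bound by an explicit minimax rate, valid for every proxy, dimension and confidence level, and for any combination of spectral and per-token bounds on the values. A non-adaptive algorithm, *Minimax Stratified Attention (MSA)*, attains the rate whenever the softmax normalizer can be estimated. No adaptive algorithm does better, up to universal constants in the error and the number of reads. The optimal error has two parts. The first is at most $O(A_{\mathcal R}\rho\sqrt{d+\log(1/\delta)}/m)\,\|\mathbf V\|_2$, so it decays like $1/m$. The second is a normalization error, $O(A_{\mathcal R}\sqrt{\rho\log(1/\delta)/m})$ times the norm of the output. We also prove a $1/m$ bound for unmodified SSA, and give proxies on which SSA needs $\Omega(\sqrt N)$ reads while MSA needs $O(\log(1/\delta))$.

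## 1 Introduction

Long-context decoding is limited by the number of key-value pairs fetched from memory. SSA, due to Joshi et al. [1], uses cheap proxy scores to decide which pairs to fetch. Write $L=\log(4/\delta)$. Their main theorem states that, once $m\gtrsim A_{\mathcal R}^2\rho^2L$, the sparse output satisfies

$$
\|\widehat{\mathbf o}-\mathbf o\|\lesssim A_{\mathcal R}\,\rho\sqrt{L/m}\;\|\mathbf V\|_2 \tag{1}
$$

with probability at least $1-\delta$. They note that $\max_i\|\mathbf v_i\|$ may replace $\|\mathbf V\|_2$. There is no accompanying lower bound, and the analysis covers a single sampling rule. This leaves a basic question: *given a proxy, how small an error can any algorithm guarantee with $m$ reads?*

The answer differs from (1) in its dependence on $\rho$, $m$ and $\delta$, and the best sampling probabilities need not be proportional to the proxy. We make three contributions.

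**I. An Optimal Allocation:** We give explicit sampling probabilities and an explicit error level $\varepsilon_m$. The resulting algorithm has error $O(A_{\mathcal R})\big(\varepsilon_m+\sqrt{\rho L/m}\,\|\mathbf o\|\big)$ (Theorem 2 and Corollary 4).

**II. Matching Lower Bounds:** The term $\varepsilon_m$ is necessary for each individual proxy, even for adaptive and biased algorithms. The normalization term is necessary for SSA's proposals when heavy tokens are present and $\rho\ge2$ (Theorem 3).

**III. A Faster Rate for SSA:** We strengthen (1) without changing the algorithm (Theorem 8). When there are no heavy tokens, the whole error is $O(\rho\sqrt{d+L}/m)\|\mathbf V\|_2$.

## 2 Related Work

Three lines of work bear on these results.

**Sampling-based attention:** MagicPIG [2] and vAttention [3] precede SSA. The closest finite-sample result is by Li [4], who samples from the exact attention weights. Li obtains a Bernstein bound of order $\sqrt{L/m}$ from Pinelis's inequality, and a matching adaptive lower bound on instances with identical keys. Our row-norm bound for SSA uses the same inequality. Our minimax theorem additionally treats inexact proxies, every weight profile, and spectral constraints.

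**Spectral guarantees and coresets:** KDEformer [5] and HyperAttention [6] obtain operator-norm guarantees from approximate matrix multiplication, with sampling probabilities that use the value norms. For one query, their error scales as $\|\mathbf a\|\,\|\mathbf V\|_F/\sqrt m$, up to logarithmic and confidence factors. This anticipates the last bound in (6), though not its additive dependence on $d$ and $L$ or its matching lower bounds. Attention coresets [7] are built after inspecting the entire cache, which is a different access model.

**Optimal Monte Carlo and survey design:** For scalar integrals, Mathé and Novak [8] show that the complexity grows linearly in the density ratio. Block and Shetty [9] characterize the cost of estimating a normalizer. The improvement from $\rho^2$ to $\rho$ is therefore expected, and our main contribution is the vector term $\varepsilon_m$. Aronow and Lopatto [10] find the minimax unbiased design for a scalar total under per-unit bounds. Their rule corresponds to the last entry of (3). Our lower bound uses Bakhvalov's method of random inputs, as do the high-confidence bounds in [11], together with Assouad's hypercube argument. Adaptivity can help polynomially for other mixed-norm classes [12], so its failure to help here requires proof.

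## 3 Background and Motivation

### 3.1 Sparse Attention

Vector norms are Euclidean. Token $i\in[N]$ has weight $w_i=\exp(\mathbf q^\top\mathbf k_i/\sqrt d)$ and value $\mathbf v_i\in\mathbb R^d$. With $D=\sum_iw_i$ and $a_i=w_i/D$, the dense output is $\mathbf o=\sum_ia_i\mathbf v_i$.

**Proxies:** The proxy supplies a heavy set $\mathcal H$ and a positive probability vector $\mathbf p$ on $\mathcal R=[N]\setminus\mathcal H$. Put

$$
A_{\mathcal R}=\sum_{i\in\mathcal R}a_i,\qquad \bar a_i=a_i/A_{\mathcal R},
$$

and let $\mathbf V_{\mathcal R}$ be the matrix of residual values.

Fix $\rho\ge1$, $S\in(0,\infty]$ and finite numbers $0<M_i\le S$. The class $\mathcal C$ consists of all instances with

$$
\bar a_i\le u_i:=\rho p_i,\qquad \|\mathbf v_i\|\le M_i\quad(i\in\mathcal R),\qquad \|\mathbf V_{\mathcal R}\|_2\le S .
$$

The two versions of (1) correspond to $M_i=S$, and to $M_i=M$ with $S=\infty$.

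**Access model:** An algorithm knows the proxy, the parameters of $\mathcal C$, and all heavy tokens. Reading a residual token reveals $(w_i,\mathbf v_i)$. Reads may be randomized and adaptive, and the output is unrestricted. Any positive weights can be realized by keys parallel to $\mathbf q$, so revealing the key would not affect our lower bounds.

### 3.2 Importance Sampling

Throughout, $m\ge1$ is an integer, $\delta\in(0,1)$, and

$$
L=\log(4/\delta),\qquad \ell=\min\{L,m\},\qquad \eta_m=\min\{1,\sqrt{\rho L/m}\}.
$$

**The SSA estimator:** SSA chooses $\mathcal H$ so that $c:=\max_i mp_i<1$, and draws $J_1,\dots,J_m$ independently from $\mathbf p$. Let $Z_i$ indicate that token $i$ is drawn at least once, and let $\pi_i=\mathbb EZ_i$. Heavy tokens have $Z_i=\pi_i=1$. The output is the average of the values with weights $Z_iw_i/\pi_i$.

**Robust averaging:** There are a universal $C_0\ge1$ and an estimator $\operatorname{Mean}$, depending only on $m$ and $\delta$, with the following property. Given $m$ independent copies of any square-integrable random vector $X$, with probability at least $1-\delta/2$,

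$$
\|\operatorname{Mean}(X)-\mathbb EX\|\le C_0\left(\sqrt{\frac{\mathbb E\|X\|^2}{m}}+\sqrt{\frac{\ell}{m}\sup_{\|z\|=1}\mathbb E\langle z,X\rangle^2}\right). \tag{2}
$$

When $m$ exceeds a constant multiple of $L$, this follows from Lugosi and Mendelson [13, Theorem 1], who prove it with centered second moments. For smaller $m$, the output $0$ satisfies (2), because $\|\mathbb EX\|^2\le\sup_z\mathbb E\langle z,X\rangle^2$. Hopkins [14] gives a polynomial-time version.

## 4 Introducing Minimax Stratified Attention (MSA)

The variance contributed by a token can be charged to the spectral bound, to the attention mass, or to the read budget. MSA uses whichever charge requires the smallest sampling probability. For a target error $\varepsilon>0$, define

$$
g_i(\varepsilon;n,r)=\min\left\{\frac{rS^2u_i^2}{\varepsilon^2},\ \frac{u_iM_i^2}{\varepsilon^2},\ \frac{\sqrt n\,u_iM_i}{\varepsilon}\right\}. \tag{3}
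$$

Let $T(\varepsilon)=\{i\in\mathcal R:\varepsilon<M_i,\ \varepsilon^2<S^2u_i\}$. Set $\tau_i(\varepsilon,m)=0$ outside $T(\varepsilon)$, and inside it set

$$
\tau_i(\varepsilon,m)=\min\Big\{1,\ \max\big\{g_i(\varepsilon;m,\min\{d,m\}),\ \ell\,g_i(\varepsilon;m/\ell,1)\big\}\Big\}. \tag{4}
$$

The first entry of the maximum controls the typical error, and the second controls its tail. The error level that $m$ reads can afford is

$$
\varepsilon_m=\inf\Big\{\varepsilon>0:\ \sum_{i\in\mathcal R}\tau_i(\varepsilon,m)\le m\Big\}. \tag{5}
$$

Each $\tau_i(\varepsilon,m)/m$ is nonincreasing in $m$, and hence so is $\varepsilon_m$. If $m\ge|\mathcal R|$, then $\varepsilon_m=0$ and we compute dense attention. Otherwise $\varepsilon_m>0$. The infimum is then attained, because $\tau_i$ is nonincreasing and right-continuous in $\varepsilon$.

### 4.1 Final Algorithm

**Algorithm 1 (MSA).**

(i) **Allocation.** Put $\tau_i=\tau_i(\varepsilon_m,m)$, and define

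$$
\mathcal E=\{i:\tau_i=1\},\qquad \mathcal G=\{i:0<\tau_i<1,\ \tau_i<mS^2u_i^2/\varepsilon_m^2\}.
$$

Read all of $\mathcal E$.

(ii) **Numerator sampling.** Draw $m$ independent copies of $X$. Here $X=mw_i\mathbf v_i/\tau_i$ with probability $\tau_i/m$ for each $i\in\mathcal G$, and $X=0$ with the remaining probability.

(iii) **Normalization.** If $\rho L\le m$, draw $m$ independent copies of $Y=w_I/p_I$ with $I\sim\mathbf p$, and put $\widehat W=\operatorname{Mean}(Y)$. Otherwise put $\widehat W=0$. Return

$$
\widehat{\mathbf o}=\frac{\sum_{i\in\mathcal H\cup\mathcal E}w_i\mathbf v_i+\operatorname{Mean}(X)}{\sum_{i\in\mathcal H}w_i+\widehat W},
$$

or $0$ if the denominator is not positive.

MSA reads at most $3m$ residual tokens, all chosen in advance. It does not need to know $A_{\mathcal R}$.

### 4.2 Theoretical Insights

We first show that the allocation controls both bias and variance.

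**Lemma 1.** *Let $m<|\mathcal R|$. For every instance in $\mathcal C$ and every unit vector $z$,*

$$
\Big\|\sum_{i\in\mathcal R\setminus(\mathcal E\cup\mathcal G)}\bar a_i\mathbf v_i\Big\|\le3\varepsilon_m,\qquad
\sum_{i\in\mathcal G}\frac{\bar a_i^2\|\mathbf v_i\|^2}{\tau_i}\le3\varepsilon_m^2,\qquad
\ell\sum_{i\in\mathcal G}\frac{\bar a_i^2\langle z,\mathbf v_i\rangle^2}{\tau_i}\le3\varepsilon_m^2 .
$$

The next two theorems form our main result. The positive constants $C,c_1$ and the integer $K$ are universal.

**Theorem 2 (upper bound).** *For every instance in $\mathcal C$ with $CA_{\mathcal R}\eta_m\le1$, MSA satisfies, with probability at least $1-\delta$,*

$$
\|\widehat{\mathbf o}-\mathbf o\|\le CA_{\mathcal R}\big(\varepsilon_m+\eta_m\|\mathbf o\|\big).
$$

**Theorem 3 (lower bound).** *Fix any proxy and class $\mathcal C$. Let $\delta\le1/10$ and $A\in(0,1]$, with $A=1$ if $\mathcal H=\emptyset$. Consider any algorithm that reads at most $m$ residual tokens.*

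*(a) On some instance in $\mathcal C$ with $A/4\le A_{\mathcal R}\le A$, with probability greater than $\delta$,*

$$
\|\widehat{\mathbf o}-\mathbf o\|\ge c_1A\,\varepsilon_{Km}+\tfrac12\|\mathbf o\|.
$$

*(b) Suppose $\mathcal H\ne\emptyset$, $\rho\ge2$ and $\max_ip_i<1/(Km)$. For every $b>0$, there is an instance in $\mathcal C$ with $A/4\le A_{\mathcal R}\le A$, $\mathbf V_{\mathcal R}=0$ and $\|\mathbf V\|_2=b$ on which, with probability greater than $\delta$,*

$$
\|\widehat{\mathbf o}-\mathbf o\|\ge c_1A\,\eta_m\|\mathbf V\|_2\ge c_1A\,\eta_m\|\mathbf o\|.
$$

By (a), the first term of Theorem 2 cannot be reduced even if a relative error of one half is allowed. By (b) with $b$ large, no fixed additive allowance can replace the second term. For the proposal that SSA builds with $m\ge K$ draws, the condition on $\mathbf p$ in (b) holds automatically at budget $\lfloor m/K\rfloor$.

In the cases of most interest, (5) simplifies.

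**Corollary 4.**

*(i) Spectral norm. Let $M_i=S$ and $d_*=\min\{m,\max\{d,L\}\}$. Then $\tau_i(\varepsilon,m)=\min\{1,d_*S^2u_i^2/\varepsilon^2\}$ on $T(\varepsilon)$, and*

$$
\varepsilon_m\le S\min\left\{1,\ \sqrt{\frac\rho m},\ \frac{\rho\sqrt{d_*}}m,\ \rho\|\mathbf p\|\sqrt{\frac{d_*}m}\right\}. \tag{6}
$$

*If $\mathbf p$ is uniform on $2m$ tokens, this is tight within a factor of two.*

*(ii) Row norm. If $M_i=M$ and $S=\infty$, then $\varepsilon_m\le M\eta_m$, with equality whenever $\max_ip_i<1/m$.*

*(iii) Both constraints. In general,*

$$
\varepsilon_m^2\le\frac{\rho\sum_ip_iM_i^2+L\rho^2S^2\|\mathbf p\|^2}{m}.
$$

**Remark 5.** In cases (i) and (ii), the allocation is invariant under scaling, so MSA needs no information about the values. In case (i), it samples in proportion to the *square* of the proxy probability.

**Remark 6.** Suppose $\mathbf p$ is uniform, all residual values have norm $M$, and $S=\|\mathbf V_{\mathcal R}\|_2$. Let $s=\|\mathbf V_{\mathcal R}\|_F^2/S^2$ be the stable rank. Part (iii) gives $\varepsilon_m^2\le(\rho M^2/m)(1+\rho L/s)$. Thus the factor $L$ in the row-norm rate disappears from $\varepsilon_m$ as long as $L\le s/\rho$.

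### 4.3 Revisiting SSA

In [1], deduplication costs a constant factor in the analysis. It also has a benefit: no row of $\mathbf V$ enters the sum twice, so the spectral norm controls the fluctuations. Put

$$
\zeta=3A_{\mathcal R}\big(\sqrt{\rho\ell/m}+\rho\ell/m\big).
$$

**Lemma 7.** *Let $\mathbf F$ have rows $\mathbf f_i$ for $i\in\mathcal R$, and let $E(\mathbf F)=\sum_{i\in\mathcal R}a_i(Z_i/\pi_i-1)\mathbf f_i$. Each of the following holds with probability at least $1-\delta/2$:*

$$
\|E(\mathbf F)\|\le\zeta\max_i\|\mathbf f_i\|,\qquad
\|E(\mathbf F)\|\le\frac{7A_{\mathcal R}\rho}{m}\big(\sqrt c\,\|\mathbf F\|_F+\sqrt L\,\|\mathbf F\|_2\big).
$$

**Theorem 8.** *Let $M=\max_{i\in[N]}\|\mathbf v_i\|$. If $\zeta<1$, unmodified SSA satisfies, with probability at least $1-\delta$,*

$$
\|\widehat{\mathbf o}-\mathbf o\|\le\frac1{1-\zeta}\left[\zeta\|\mathbf o\|+\min\left\{\zeta M,\ \frac{7A_{\mathcal R}\rho}{m}\big(\sqrt c\,\|\mathbf V_{\mathcal R}\|_F+\sqrt L\,\|\mathbf V_{\mathcal R}\|_2\big)\right\}\right].
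$$

*For every value of $\zeta$, the error is at most $4\zeta M$ with probability at least $1-\delta$.*

**Remark 9.** Since $\zeta\le6A_{\mathcal R}\rho\sqrt{L/m}$, Theorem 8 implies both versions of (1). If $\mathcal H=\emptyset$, then $a_i\le\rho/m$, so $\|\mathbf o\|\le\sqrt{\rho/m}\,\|\mathbf V\|_2$. For $m\ge64\rho L$, the entire error is then $O(\rho\sqrt{d+L}/m)\|\mathbf V\|_2$.

## 5 Comparisons

**Sample complexity:** The table lists sufficient numbers of reads, up to constants, for $\varepsilon\in(0,1)$. The first two rows follow from Theorem 2 and Corollary 4, and the third from Remark 9.

| Target error | Joshi et al. [1] | This paper |
|---|---|---|
| $\varepsilon\lVert\mathbf V\rVert_2$ or $\varepsilon M$ | $A_{\mathcal R}^2\rho^2L/\varepsilon^2$ | $A_{\mathcal R}^2\rho L/\varepsilon^2$ |
| $\varepsilon\lVert\mathbf V\rVert_2+\frac14\lVert\mathbf o\rVert$ | $A_{\mathcal R}^2\rho^2L/\varepsilon^2$ | $\min\{A_{\mathcal R}\rho\sqrt{d+L}/\varepsilon,\ A_{\mathcal R}^2\rho/\varepsilon^2\}+A_{\mathcal R}^2\rho L$ |
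| $\varepsilon\lVert\mathbf V\rVert_2$, when SSA has $\mathcal H=\emptyset$ | $\rho^2L/\varepsilon^2$ | $\rho\sqrt{d+L}/\varepsilon+\rho L$ |

**An unbounded gap between the algorithms:** Take $d=1$ and an exact proxy with $a_1=N^{-1/2}$ and all other weights equal. With total budget at most $\sqrt N/2$, SSA has no heavy tokens and misses token 1 with probability at least $1/2$. If $v_1=1$ and all other values vanish, its error on that event is $N^{-1/2}\|\mathbf V\|_2$.

On the other hand, $\|\mathbf p\|^2\le2/N$. By Theorem 2 and (6), MSA has error $O(\sqrt{L/(Nm)})\|\mathbf V\|_2$ for every $\mathbf V$ once $m\ge C^2L$. For $\delta<1/2$, guaranteeing error $\frac12N^{-1/2}\|\mathbf V\|_2$ therefore takes $O(L)$ reads with MSA and a budget of $\Omega(\sqrt N)$ with SSA.

## 6 Conclusion

Equations (3)–(5) give the optimal additive error of proxy-guided sparse attention, together with an allocation that attains it. The results count reads in the model of Section 3.1, which excludes precomputed summaries of the values other than norm bounds. We have not optimized the constants or evaluated MSA empirically. An efficient kernel for it remains to be developed.

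## References

[1] S. Joshi, P. Dixit, A. Katiyar, A. Chowdhury, J. E. Gonzalez, A. Shrivastava, A. Desai, K. K. Agrawal. Stratified Sparse Attention: Reducing the Sparse-to-Dense Gap at Extreme Sparsity. arXiv:2610.28441, 2026.

[2] Z. Chen et al. MagicPIG: LSH Sampling for Efficient LLM Generation. *ICLR*, 2025.

[3] A. Desai et al. vAttention: Verified Sparse Attention via Sampling. *ICLR*, 2026.

[4] R. Li. Certified Sparse Attention via Perturbed Retrieval. arXiv:2610.24991, 2026.

[5] A. Zandieh, I. Han, M. Daliri, A. Karbasi. KDEformer: Accelerating Transformers via Kernel Density Estimation. *ICML*, 2023.

[6] I. Han et al. HyperAttention: Long-context Attention in Near-Linear Time. *ICLR*, 2024.

[7] E. Liberty, A. Andoni, E. Kleiner. Nearly Optimal Attention Coresets. arXiv:2605.05602, 2026.

[8] P. Mathé, E. Novak. Simple Monte Carlo and the Metropolis algorithm. *J. Complexity* 23, 2007.

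[9] A. Block, A. Shetty. Partition Function Estimation under Bounded f-Divergence. arXiv:2602.23535, 2026.

[10] P. M. Aronow, P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

[11] R. J. Kunsch, D. Rudolf. Optimal confidence for Monte Carlo integration of smooth functions. arXiv:1809.09890, 2018.

[12] S. Heinrich. Randomized Complexity of Mean Computation and the Adaption Problem. arXiv:2401.14100, 2024.

[13] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47, 2019.

[14] S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.* 48, 2020.

[15] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

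[17] S. Boucheron, G. Lugosi, P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.* 31, 2003.

## A Appendix

### A.1 Proof of Lemma 1

Write $\varepsilon=\varepsilon_m$. Partition the tokens outside $\mathcal E\cup\mathcal G$ into three groups, assigning each to the first that applies.

- Tokens with $M_i\le\varepsilon$ contribute a vector of norm at most $\varepsilon\sum_i\bar a_i\le\varepsilon$.
- Tokens with $S^2u_i\le\varepsilon^2$ contribute squared norm at most $S^2\sum_i\bar a_i^2\le\sum_iS^2u_i\bar a_i\le\varepsilon^2$.
- The rest satisfy $\tau_i\ge mS^2u_i^2/\varepsilon^2$. They contribute squared norm at most $S^2\sum_iu_i^2\le\varepsilon^2\sum_i\tau_i/m\le\varepsilon^2$.

This proves the first inequality.

For $i\in\mathcal G$, the number $\tau_i$ is at least one of the three entries of $g_i(\varepsilon;m,\min\{d,m\})$. If it is at least the first entry, then $d<m$ by the definition of $\mathcal G$. In the three cases, $\bar a_i^2\|\mathbf v_i\|^2/\tau_i$ is at most, respectively,

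$$
\frac{\varepsilon^2\|\mathbf v_i\|^2}{dS^2},\qquad \varepsilon^2\bar a_i,\qquad \frac{\varepsilon^2\tau_i}m .
$$

The third case uses $u_i^2M_i^2\le\varepsilon^2\tau_i^2/m$. Each expression sums to at most $\varepsilon^2$, since $\|\mathbf V_{\mathcal R}\|_F^2\le dS^2$.

Similarly, $\tau_i\ge\ell g_i(\varepsilon;m/\ell,1)$. So $\ell\bar a_i^2\langle z,\mathbf v_i\rangle^2/\tau_i$ is at most one of

$$
\frac{\varepsilon^2\langle z,\mathbf v_i\rangle^2}{S^2},\qquad\varepsilon^2\bar a_i,\qquad\frac{\varepsilon^2\tau_i}m .
$$

Again each sums to at most $\varepsilon^2$. If $S=\infty$, the cases involving $S$ never occur. ∎

### A.2 Proof of Theorem 2

Let $W=\sum_{i\in\mathcal R}w_i=A_{\mathcal R}D$. Let $\widehat{\mathbf N}$ and $\widehat D$ be the numerator and denominator in Algorithm 1. We have $\mathbb EX=W\sum_{\mathcal G}\bar a_i\mathbf v_i$, and Lemma 1 gives

$$
\frac{\mathbb E\|X\|^2}m\le3W^2\varepsilon_m^2,\qquad\frac\ell m\,\mathbb E\langle z,X\rangle^2\le3W^2\varepsilon_m^2 .
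$$

By (2) and the bias bound in Lemma 1, with probability at least $1-\delta/2$,

$$
\|\widehat{\mathbf N}-D\mathbf o\|\le(3+2\sqrt3\,C_0)W\varepsilon_m .
$$

Next, $\mathbb EY=W$ and $\mathbb EY^2=W^2\sum_i\bar a_i^2/p_i\le\rho W^2$. If $\rho L\le m$, then (2) gives $|\widehat D-D|\le2C_0\eta_mW$ with probability at least $1-\delta/2$. If $\rho L>m$, the same inequality is immediate.

Take $C=6+7C_0$. On the intersection of the two events, the hypothesis gives $\widehat D\ge D/2$. The result follows from

$$
\widehat{\mathbf o}-\mathbf o=\frac{(\widehat{\mathbf N}-D\mathbf o)-(\widehat D-D)\mathbf o}{\widehat D}.\qquad∎
$$

### A.3 Proof of Theorem 3

We first treat a problem without normalization. Call an input $(x_i,\mathbf v_i)_{i\in\mathcal R}$ *admissible* if

$$
0\le x_i\le u_i,\qquad\sum_ix_i\le1,\qquad\|\mathbf v_i\|\le M_i,\qquad\|\mathbf V_{\mathcal R}\|_2\le S .
$$

The task is to estimate $\mu=\sum_ix_i\mathbf v_i$ by reading pairs. Put $\Gamma=10^8$, $K_0=2\Gamma$ and $\gamma_0=1/100$.

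**Lemma 10.** *There is a universal $c_0>0$ with the following property. Let $\delta\le1/5$. For every algorithm reading at most $m$ pairs, there is an admissible input with $\|\mu\|\ge c_0\varepsilon_{K_0m}$ on which, with probability greater than $\delta$,*

$$
\langle\widehat\mu,\mu\rangle\le\tfrac23\|\widehat\mu\|\,\|\mu\|. \tag{7}
$$

Minimizing over $\|\widehat\mu\|$ shows that (7) implies $\|\widehat\mu-\mu\|\ge\frac{\sqrt5}3\|\mu\|\ge0.74\|\mu\|$.

*Proof.* If $\varepsilon_{K_0m}=0$, take the zero input. Otherwise put $\varepsilon=\varepsilon_{K_0m}/(2K_0)$.

Multiplying $m$ by $K_0$ increases the inner maximum in (4) by a factor of at most $K_0$. Multiplying $\varepsilon$ by $K_0$ decreases it by a factor of at least $K_0$, and shrinks $T$. Hence

$$
\sum_i\tau_i(\varepsilon,m)\ge\sum_i\tau_i(K_0\varepsilon,K_0m)>2\Gamma m .
$$

If $S=\infty$, replace it by a finite $S\ge\max_iM_i$ large enough to leave every $\tau_i(\varepsilon,m)$ unchanged. This only shrinks the admissible set.

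It follows that for one of the pairs $(\lambda,r)=(1,\min\{d,m\})$ and $(\lambda,r)=(\ell,1)$,

$$
\sum_{i\in T}\min\{1,\lambda g_i\}>\Gamma m, \tag{8}
$$

where $T=T(\varepsilon)$, $n=m/\lambda$ and $g_i=g_i(\varepsilon;n,r)$. In both cases $\lambda\ge1$ and $1\le r\le n$. Tokens outside $T$ will be zero.

**Step 1: parameters for each token.** For $i\in T$, consider the convex polygon of pairs $(\alpha,y)$ with

$$
\varepsilon^2/S^2\le\alpha\le u_i,\qquad\varepsilon\le y\le\min\{rS^2\alpha/\varepsilon,\ M_i^2/\varepsilon,\ \sqrt nM_i\}.
$$

It contains $(\varepsilon^2/S^2,\varepsilon)$, where $\alpha y/\varepsilon<1$. At $\alpha=u_i$ and the largest $y$, we have $\alpha y/\varepsilon=g_i$. By continuity, it contains a point $(\alpha_i,y_i)$ with $\alpha_iy_i/\varepsilon=\min\{1,g_i\}$. Define

$$
t_i=\max\{\varepsilon,y_i/n\},\qquad\nu_i=\sqrt{t_iy_i},\qquad\gamma_i=\sqrt{t_i/y_i},\qquad\theta_i^0=\frac{y_i}{nt_i}.
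$$

The polygon constraints and $1\le r\le n$ give

$$
\varepsilon\le t_i\le S^2\alpha_i/\varepsilon,\qquad\nu_i\le M_i,\qquad\gamma_i\le1,\qquad\theta_i^0\le1 .
$$

Moreover, $\theta_i^0\alpha_it_i/\varepsilon=\lambda\min\{1,g_i\}/m\ge\min\{1,\lambda g_i\}/m$. By (8), we can choose $\theta_i\in[0,\theta_i^0]$ so that $\phi_i:=\theta_i\alpha_it_i/\varepsilon$ satisfies

$$
\phi_i\le1/m,\qquad\sum_i\phi_i=\Gamma .
$$

Direct substitution now gives

$$
\theta_i\alpha_i\le\phi_i,\quad\theta_it_i^2\le S^2\phi_i,\quad\theta_i\nu_i^2\le rS^2\phi_i,\quad\theta_i\alpha_i^2\nu_i^2\le\varepsilon^2\phi_i,\quad\theta_i\gamma_i^2\le\lambda/m. \tag{9}
$$

**Step 2: a random input.** Regard $\mathbb R^r$ as a coordinate subspace of $\mathbb R^d$. For $\xi\in\{\pm1\}^r$, let $P_\xi$ be the law under which $B_i\sim\mathrm{Bernoulli}(\theta_i)$ and signs $\chi_{ij}$ with mean $\gamma_0\gamma_i\xi_j$ are all independent. The data of token $i$ is $(B_i,B_i\chi_i)$. Put

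$$
\tilde x_i=B_i\alpha_i,\qquad\tilde{\mathbf v}_i=B_i\nu_i\chi_i/\sqrt r,\qquad\tilde\mu=\sum_i\tilde x_i\tilde{\mathbf v}_i .
$$

The input is $x_i=\tilde x_i/(100\Gamma)$ and $\mathbf v_i=\tilde{\mathbf v}_i/(700\sqrt\Gamma)$. Thus $\mu$ is a universal positive multiple of $\tilde\mu$.

We check admissibility. The per-token constraints always hold, and $\mathbb E\sum_i\tilde x_i\le\Gamma$ by (9).

For the spectral norm, condition on the $B_i$ and put $b_i=B_i\nu_i/\sqrt r$. The conditional mean of $\tilde{\mathbf V}$ has rank at most one and norm $\gamma_0(\sum_iB_it_i^2)^{1/2}$. Let $G$ be a standard Gaussian matrix with $r$ columns. Symmetrization costs a factor $2$, and replacing random signs by Gaussians costs $\sqrt{\pi/2}$. So the centered part has expected norm at most

$$
\sqrt{2\pi}\;\mathbb E\|\operatorname{diag}(b)G\|_2\le\sqrt{2\pi}\,\big(\|b\|+\sqrt r\max_ib_i\big).
$$

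Here we used the Chevet–Gordon inequality $\mathbb E\|UGU'\|_2\le\|U\|_F\|U'\|_2+\|U\|_2\|U'\|_F$ [15, Proposition 10.1]. Averaging over the $B_i$ and using (9),

$$
\mathbb E\|\tilde{\mathbf V}\|_2\le S\sqrt\Gamma+\sqrt{2\pi}\,(S\sqrt\Gamma+S)\le7S\sqrt\Gamma .
$$

By Markov's inequality, the input is admissible with probability at least $0.98$.

Put $s=\gamma_0\Gamma\varepsilon$, so that $10\varepsilon\sqrt\Gamma=s/10$. Let $\mathcal F$ be the event that the input is admissible, $\|\tilde\mu\|\ge s/2$, and (7) holds. It suffices to show that $P_\xi(\mathcal F)>\delta$ for some $\xi$, since averaging then yields a fixed input. We may assume that no token is read twice. The *transcript* consists of the algorithm's random seed and the data of the tokens it reads.

**Step 3: the case $(\lambda,r)=(1,\min\{d,m\})$.** Draw $\xi$ uniformly. For $0\le h\le1/2$, signs with means $h$ and $-h$ have relative entropy $h\log\frac{1+h}{1-h}\le4h^2$. By (9), flipping one coordinate of $\xi$ therefore changes the law of each token by relative entropy at most $4\gamma_0^2/m$. By the chain rule and Pinsker's inequality, it changes the law of the transcript by at most $\sqrt2\gamma_0$ in total variation.

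Let $\omega=\mathbb E[\xi\mid\text{transcript}]$. The quantity $\mathbb E|\omega_j|$ is the total variation distance between the transcript laws given $\xi_j=1$ and $\xi_j=-1$. Hence $\mathbb E\omega_j^2\le\mathbb E|\omega_j|\le\sqrt2\gamma_0$.

Put $z=\widehat\mu/\|\widehat\mu\|$, with $z=0$ if $\widehat\mu=0$. Then

$$
\mathbb E\langle z,\xi\rangle\le\mathbb E\|\omega\|\le\sqrt r/8 .
$$

Markov's inequality, applied to the nonnegative variable $1+\langle z,\xi\rangle/\sqrt r$, gives $\langle z,\xi\rangle<\sqrt r/2$ with probability at least $1/4$.

Given $\xi$, the vector $\tilde\mu$ has mean $s\xi/\sqrt r$. By (9), its total variance is at most $\varepsilon^2\Gamma$. So it lies within $s/10$ of its mean with probability at least $0.99$.

When both events occur, $\langle z,\tilde\mu\rangle\le0.6s$ and $\|\tilde\mu\|\ge0.9s$, which gives (7). Thus $\Pr(\mathcal F)\ge0.25-0.01-0.02>\delta$.

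**Step 4: the case $(\lambda,r)=(\ell,1)$.** Define a second law $Q_\xi$ as follows. Draw the $B_i$ as before. Run the algorithm, giving each token an unbiased sign when it is read. After the algorithm stops, give each unread token a sign of mean $\gamma_0\gamma_i\xi$.

The output has the same law under $Q_{+1}$ and $Q_{-1}$. Choose $\xi$ with $Q_\xi(\xi\widehat\mu_1\le0)\ge1/2$. Since $r=1$, admissibility depends only on the $B_i$, so it still has probability at least $0.98$.

Reveal the tokens in the order they are read, followed by the unread tokens. Given the past, the contribution of token $i$ to $\xi\tilde\mu$ has mean $0$ if it is read, and mean $\gamma_0\varepsilon\phi_i$ otherwise. Its conditional variance is at most $\varepsilon^2\phi_i$.

The tokens that are read carry total $\phi$-mass at most $1$. Therefore $\xi\tilde\mu$ is at least $\gamma_0\varepsilon(\Gamma-1)$ plus a martingale sum with second moment at most $\varepsilon^2\Gamma$. By Chebyshev's inequality, $\xi\tilde\mu\ge s/2$ with probability at least $0.99$. On the intersection of these three events, $\langle\widehat\mu,\mu\rangle\le0$. Hence $Q_\xi(\mathcal F)\ge0.47$.

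In this order of revelation, $Q_\xi$ and $P_\xi$ differ only at the reads. An unbiased sign has relative entropy $-\frac12\log(1-h^2)\le h^2$ from a sign with mean $\pm h$, for $h\le1/2$. The chain rule and (9) give $\mathrm{KL}(Q_\xi\|P_\xi)\le\gamma_0^2L$. By data processing,

$$
\mathrm{KL}(Q_\xi\|P_\xi)\ge Q_\xi(\mathcal F)\log\frac1{P_\xi(\mathcal F)}-\log2 .
$$

Consequently, for $\delta\le1/5$,

$$
P_\xi(\mathcal F)\ge\exp\Big(-\frac{\gamma_0^2L+\log2}{0.47}\Big)\ge0.228\,(\delta/4)^{1/1000}>\delta.\qquad∎
$$

*Proof of Theorem 3.* Take $K=2K_0$. For $x$ with $0\le x_i\le u_i$ and $\sum_ix_i\le1$, define residual weights

$$
w_i(x)=\frac A2\Big(p_i+\big(1-\tfrac1\rho\big)x_i\Big).
$$

Their sum $W(x)$ lies in $[A/2,A]$. Since $x_i\le\rho p_i$, we have $Ax_i/2\le w_i(x)\le A\rho p_i/2$. In particular, $\bar a_i\le\rho p_i$. If $\mathcal H\neq\emptyset$, give it fixed positive weights that sum to $1$. In either case, $D\le2$ and $A/4\le A_{\mathcal R}\le A$.

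(a) Given an admissible input, use the weights $w_i(x)$, the residual values $\frac{Ax_i}{2w_i(x)}\mathbf v_i$, and zero heavy values. Each row is multiplied by a number in $[0,1]$, so the instance lies in $\mathcal C$. Its output is $\mathbf o=A\mu/(2D)$.

Each token read can be simulated by reading one pair. Apply Lemma 10 with $\widehat\mu=\widehat{\mathbf o}$. Since (7) is invariant under positive scaling, on some instance and with probability greater than $\delta$,

$$
\|\widehat{\mathbf o}-\mathbf o\|\ge0.74\|\mathbf o\|\ge\tfrac12\|\mathbf o\|+0.06\,c_0A\,\varepsilon_{K_0m}.
$$

Finally, $\varepsilon_{K_0m}\ge\varepsilon_{Km}$.

(b) Give one heavy token weight $w_0\ge1/2$ and value $b\mathbf e_1$, and set all other values to zero. Then $o_1/(bw_0)=1/(1+W(x))\in[1/2,1]$. Clipping $\widehat o_1/(bw_0)$ to this interval and inverting estimates $W(x)$ within $8\|\widehat{\mathbf o}-\mathbf o\|/b$.

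Suppose (b) fails. Take an admissible input for $d=1$, $M_i=1$ and $S=\infty$, and put $x_i^\pm=x_i\max\{\pm v_i,0\}$. Then

$$
W(x^+)-W(x^-)=\frac A2\Big(1-\frac1\rho\Big)\mu .
$$

Since $\rho\ge2$, two runs of the algorithm estimate $\mu$ within $64c_1\eta_m$. They use $2m$ reads and succeed with probability at least $1-2\delta$.

Now apply Lemma 10 with parameters $(2m,2\delta)$, and Corollary 4(ii), which is proved directly below. On some input, with probability greater than $2\delta$, the error is at least

$$
0.74\,c_0\min\Big\{1,\sqrt{\frac{\rho\log(2/\delta)}{Km}}\Big\}\ge\frac{0.74\,c_0}{\sqrt{2K}}\,\eta_m .
$$

This is a contradiction when $c_1$ is small enough. ∎

### A.4 Proof of Corollary 4

(i) Consider either pair $(\lambda,r)$ from (8), and let $i\in T(\varepsilon)$. The second entry of $\lambda g_i(\varepsilon;m/\lambda,r)$ exceeds $1$. The third is at least the square root of the first. After capping at $1$, only the first entry matters, which gives the formula for $\tau_i$.

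The four bounds in (6) follow in turn from these facts:

- $T(S)$ is empty.
- $|T(\varepsilon)|\le\rho S^2/\varepsilon^2$.
- $\sum_i\tau_i\le\sqrt{d_*}\,S\rho/\varepsilon$, because $\min\{1,x^2\}\le x$.
- $\sum_i\tau_i\le d_*S^2\rho^2\|\mathbf p\|^2/\varepsilon^2$.

If $p_i=1/(2m)$, then all $2m$ numbers $\tau_i$ equal $1$ whenever $\varepsilon<S\min\{1,\sqrt{\rho/(2m)},\rho\sqrt{d_*}/(2m)\}$. This proves tightness.

(ii) For $\varepsilon\ge M$, all $\tau_i$ vanish. For $\varepsilon<M$,

$$
\tau_i=\min\{1,\ \ell u_iM^2/\varepsilon^2,\ \sqrt{\ell m}\,u_iM/\varepsilon\}.
$$

Note that $\eta_m=\min\{1,\sqrt{\rho\ell/m}\}$. Summing the second entry proves the upper bound. If $\varepsilon<M\eta_m$ and $mp_i<1$, all three entries exceed $mp_i$, so $\sum_i\tau_i>m$.

(iii) Sum the inequality $\tau_i\le(u_iM_i^2+LS^2u_i^2)/\varepsilon^2$. ∎

### A.5 Proof of Lemma 7

We use two published inequalities.

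- **Pinelis** [16, Theorem 3.4, in Bernstein form]. Suppose a Euclidean martingale starts at $0$, has increments of norm at most $b$, and has conditional second moments summing to at most $\sigma^2$. Then its final norm exceeds $\sigma\sqrt{2L}+\frac23bL$ with probability at most $2e^{-L}$.
- **Boucheron, Lugosi and Massart** [17, Corollary 3]. Let $\Phi$ be a function of independent variables $J=(J_1,\dots,J_m)$. Let $\Phi^{(j)}$ result from replacing $J_j$ by an independent copy $J_j'$. If $\sum_j\mathbb E[(\Phi-\Phi^{(j)})_+^2\mid J]\le v$ almost surely, then $\Pr(\Phi>\mathbb E\Phi+t)\le e^{-t^2/(4v)}$.

Let $\kappa=1-e^{-1}$. As in [1, Lemma 1], $\pi_i\ge1-e^{-mp_i}\ge\kappa mp_i$. Hence $a_i/\pi_i\le\beta:=A_{\mathcal R}\rho/(\kappa m)$. Put $\mathbf y_i=a_i\mathbf f_i/\pi_i$, $f=\max_i\|\mathbf f_i\|$ and $\Phi=\|E(\mathbf F)\|$.

**First bound.** For each $j$, the sum $\sum_iZ_i\mathbf y_i$ equals a function of the other draws plus $\mathbf 1\{J_j\text{ is drawn only once}\}\,\mathbf y_{J_j}$. Given $J_1,\dots,J_{j-1}$, the $j$th Doob increment is therefore the centered version of $h(J_j)\mathbf y_{J_j}$, for some function $h$ with values in $[0,1]$.

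The increments thus have norm at most $2\beta f$. Their conditional second moments sum to at most $\sigma^2:=m\sum_ip_i\|\mathbf y_i\|^2$. Using $mp_i\le\pi_i/\kappa$ and $mp_i\le c$, respectively,

$$
\sigma^2\le\beta A_{\mathcal R}f^2/\kappa,\qquad\sigma^2\le c\beta^2\|\mathbf F\|_F^2. \tag{10}
$$

If $L\le m$, Pinelis's inequality gives, with probability at least $1-\delta/2$,

$$
\Phi\le\frac{A_{\mathcal R}f}\kappa\Big(\sqrt{\frac{2\rho L}m}+\frac{4\rho L}{3m}\Big)\le\zeta f .
$$

If $L>m$, then $\Phi\le(m\beta+A_{\mathcal R})f\le\zeta f$ deterministically.

**Second bound.** Given $J$, choose a unit vector $z$ with $\Phi=\langle z,E(\mathbf F)\rangle$. Resampling $J_j$ can remove a token only if that token was drawn exactly once. Therefore

$$
(\Phi-\Phi^{(j)})_+^2\le2\cdot\mathbf 1\{J_j\text{ is drawn only once}\}\langle z,\mathbf y_{J_j}\rangle^2+2\langle z,\mathbf y_{J_j'}\rangle^2 .
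$$

When the first term is summed over $j$, each token appears at most once. Since $mp_i<1$,

$$
\sum_j\mathbb E[(\Phi-\Phi^{(j)})_+^2\mid J]\le4\sum_i\langle z,\mathbf y_i\rangle^2\le4\beta^2\|\mathbf F\|_2^2 .
$$

Also $\mathbb E\Phi\le\sigma$, by orthogonality of the martingale increments. By the second cited inequality and (10), with probability at least $1-\delta/4$,

$$
\Phi\le\beta\sqrt c\,\|\mathbf F\|_F+4\beta\sqrt L\,\|\mathbf F\|_2 .
$$

The claim follows because $4/\kappa<7$. ∎

### A.6 Proof of Theorem 8

Let $\Delta=E(\mathbf 1)$, where $\mathbf 1$ is the all-ones column. The SSA output satisfies

$$
\widehat{\mathbf o}-\mathbf o=\frac{E(\mathbf V_{\mathcal R})-\Delta\,\mathbf o}{1+\Delta}.
$$

Lemma 7 gives $|\Delta|\le\zeta$ with probability at least $1-\delta/2$. Apply to $\mathbf V_{\mathcal R}$ whichever bound in Lemma 7 is smaller, a choice that does not depend on the sample. A union bound proves the first claim.

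If $\zeta\le1/2$, the first claim and $\|\mathbf o\|\le M$ give error at most $4\zeta M$. If $\zeta>1/2$, both outputs are convex combinations of the values, so the error is at most $2M\le4\zeta M$. ∎
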